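# Uniform Convergence of Sample-Path Methods for Discrete-Event Systems with Unit-Speed Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-path method replaces a steady-state function by the output of one long simulation run, using the same random numbers for every value of the decision variable. Its error bounds assume that this output converges uniformly. We study this assumption for discrete-event systems with finitely many unit-speed clocks, whose lifetimes are bounded and are linear in finitely many functions of the decision variable. The discrete state space must be finite or satisfy a stability condition. The sample functions may be discontinuous, and the input distributions are otherwise arbitrary.

With high probability, the uniform error of a run of length $n$ is at most a constant times $\varepsilon(\ell)+\ell^{-1/2}$, where $\varepsilon(\ell)$ is the worst pointwise error of a run of length $\ell\approx\sqrt n/\log n$. Under the usual square-root pointwise rate this gives the uniform rate $n^{-1/4}\sqrt{\log n}$, and the exponent is best possible in the class considered. Independent inputs with bounded densities give every exponent below $1/2$. Error bounds for strongly regular variational inequalities follow. If a clock may also be postponed by the difference of two clock readings, the method can converge to the wrong answer on every sample path.

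*Key words:* Sample-path optimization, stochastic variational inequality, generalized semi-Markov process, common random numbers, uniform law of large numbers

## 1 Introduction

This paper asks when a single simulation run approximates an entire steady-state function. Let $f_n(x)$ be the average output of a run of length $n$ with decision variable $x$, and let $f(x)$ be its limit. Sample-path optimization [15,19] fixes the random numbers and works with $f_n$ in place of $f$. Gürkan, Özge and Robinson [8] extended the method to variational inequalities. Under a coherent orientation condition, they bounded the error in the solution by a multiple of

$$\xi_n=\sup_x\|f_n(x)-f(x)\|.$$

They assume that the $f_n$ are continuous and converge uniformly on compact sets. They leave the speed of convergence open, and they single out dynamic systems as the difficult case.

For a discrete-event system even the assumption is in doubt. A small change in $x$ can reverse the order of two events, and the two runs need never agree again. Thus $f_n$ can have a very large number of discontinuities, and an ergodic theorem at each $x$ says little about $\xi_n$. A solver that sees the whole run might select an $x$ fitted to its noise.

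The contributions of this paper are the following.

- We show that pointwise convergence in mean, at a rate independent of $x$ and of the initial state, implies $\xi_n\to0$ almost surely. The result holds for a class that includes finite-state generalized semi-Markov processes with unit speeds and bounded location-scale lifetimes. It extends to countable state spaces under a stability condition. It requires no continuity, convexity, monotonicity or coalescence of sample paths.
- We determine the worst-case speed of convergence in this class up to one logarithmic factor. If the pointwise error has order $n^{-1/2}$, then $\xi_n=O(n^{-1/4}(\log n)^{1/2})$. There is a system for which $\xi_n$ has order at least $n^{-1/4}(\log n)^{-1/2}$.
- Under the same pointwise rate, we obtain every exponent below $1/2$ when the inputs are independent with bounded densities.
- We show that one further operation, the one used to resume a preempted job, can destroy consistency.

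Limit theorems for these processes at a fixed $x$ are well developed [5,6]. The single-run uniform laws known to us rely on regularity of the sample paths. They use convexity in [15], conditions associated with consistent perturbation analysis in [21], Lipschitz or contraction conditions in [4], and monotonicity in [20]. Discontinuous sample functions are treated in [13,14] for independent replications of a fixed experiment, a setting that does not include one run of growing length. Gorodetski and Kleptsyn [7] showed, for random matrix products, that a law of large numbers can hold at each parameter and still fail on a random dense set of parameters.

Several ideas in the proof come from elsewhere. Buzzi's theorem that piecewise isometries have zero entropy [2] is a deterministic relative of our count of event sequences. Lemma 2 is a form of a lemma of Goemans, reported by Radzik [16]. The rule of following a central point until it is contradicted resembles the halving algorithm [12], and the partition in Lemma 4 uses the sampling method of [3,9].

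Section 2 defines the systems and the measures of error. Section 3 proves the uniform law and applies it to variational inequalities. Section 4 gives the two examples that limit any improvement, and Section 5 lists some remaining questions.

## 2 Background and Formulation

We describe a simulation by the operations that it performs on scheduled event times. The decision variable lies in a nonempty Borel set $X\subset\mathbb R^k$, and $\phi:X\to\mathbb R^d$ is a bounded Borel function. An *input* is a random matrix $U$ with law $\mu$ on a Borel set $\mathcal U$ of $r\times d$ matrices. It supplies the *durations* $(\tau_1,\dots,\tau_r)=U\phi(x)$, which may have either sign. We put $\tau_0=0$.

**Definition 1** *A* timer system *has a discrete state $s$ in a countable set $S$ and a vector $T\in\mathbb R^m$ of registers, $m\ge2$. In one step it reads an input and does the following.*

1. *It evaluates $p$ tests of the form $T_a-T_b\le\tau_j$, whose indices depend on $s$. The results form the* outcome *$o\in\{0,1\}^p$.*
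2. *It earns the reward $g(s,o)+\gamma(s)(T_a-T_b)/D$, where $a,b$ depend on $s$ and $|g|+|\gamma|\le1$.*
3. *It simultaneously replaces each $T_i$ by some $T_a+\tau_j$, with $a,j$ depending on $(s,o,i)$, and it moves to a discrete state determined by $(s,o)$.*

*There is a nonempty polyhedron $A\subset\mathbb R^m$, unchanged when a constant is added to all registers, on which $|T_a-T_b|\le D$ for all $a,b$. Every step maps $A$ into $A$, for all $s\in S$, $x\in X$ and $U\in\mathcal U$.*

Consider, for example, a finite-state generalized semi-Markov process with unit speeds and bounded lifetimes. Its registers hold the current time, the previous event time, and the scheduled time of each event type. One step finds the earliest active event, advances the current time, and resets inactive registers to that time. Further steps make routing decisions and schedule new events. A routing decision of probability $P(x)$ is the test $0\le P(x)-V$, with $V$ uniform. Idle steps can be added so that all events take equally many steps. Cancellations, deterministic timeouts and ties are allowed, and the second term of the reward records holding times.

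Common random numbers are used as follows. One countable array of independent inputs serves for all $x$. The entry read at each step is a function of the preceding outcomes, and no sequence of outcomes causes an entry to be read twice. This covers both a single stream and a separate stream for each event type. We write $f_n(x)$ for the average of the first $n$ rewards, from a fixed initial state $(s_0,T^0)\in S\times A$.

We assume the following stability condition throughout. If $S$ is finite, it holds with $S_0=S$ and $\psi=0$.

**(S)** The number of discrete states reachable from $s_0$ by at most $n$ outcomes is bounded by a polynomial in $n$. There are a nonempty finite set $S_0\subset S$, an integer $q\ge1$, and a function $\psi:S\to[0,\infty)$ with bounded one-step changes, such that $\mathrm E\,\psi(s_q)\le\psi(s)-1$ for every $x$ and every start $(s,T)\in(S\setminus S_0)\times A$. Here $s_q$ is the discrete state after $q$ steps.

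Let $f:X\to[-1,1]$ be a Borel function; in applications it is the steady-state mean reward. For a run with decision variable $x$, let $R_t$ be the sum of the first $t$ rewards minus $tf(x)$. The *pointwise error* and the *uniform error* are

$$\varepsilon(\ell)=\frac1\ell\,\sup\,\mathrm E\max_{0\le t\le\ell}|R_t|,\qquad \xi_n=\sup_{x\in X}|f_n(x)-f(x)|,\tag{1}$$

where the first supremum is over $x\in X$ and starts in $S_0\times A$. The quantity $\varepsilon(\ell)$ involves one Markov chain at a time, and does not depend on how the runs are coupled. A union bound would pass from it to the error on a fixed grid of polynomial size. That argument gives no information between grid points, and Section 4 shows that the error there can be much larger.

Our faster rate uses one more condition.

**(D)** For every $x$, the durations $\tau_1,\dots,\tau_r$ are independent and have densities bounded by a constant $\Gamma$ that does not depend on $x$.

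We treat two cases together:

$$\begin{array}{lll}\text{Case I (no further assumption):}&\alpha=\tfrac12,&\ell_n=\lceil\sqrt n/\log n\rceil;\\[2pt] \text{Case II ((D) holds):}&\alpha\in(0,1)\text{ arbitrary},&\ell_n=\lceil n^{1-\alpha}\rceil.\end{array}\tag{2}$$

Finally, let $C\subset\mathbb R^k$ be a polyhedral convex set. A point $x_0\in C$ solves the *variational inequality* for a function $\Phi$ if $\langle\Phi(x_0),x-x_0\rangle\ge0$ for all $x\in C$. We call $x_0$ *strongly regular* if hypothesis (c) of [8, Theorem 5] holds: $\Phi$ has a strong Fréchet derivative $J_0$ at $x_0$ whose normal map on the critical cone is coherently oriented. We use only the following consequence, which comes from [18] and [17, Theorem 2.1].

**(R)** There are $\kappa,\delta_0>0$ and a neighborhood $V_0$ of $x_0$ such that, if $\|J-J_0\|\le\delta_0$ and $\|y\|\le\delta_0$, the variational inequality for $\Phi(x_0)+J(\cdot-x_0)+y$ has exactly one solution in $V_0$. This solution lies within $\kappa\|y\|$ of $x_0$.

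## 3 Convergence of the Sample Functions and of Their Solutions

The main result is Theorem 7. We first fix $x$ and let only the initial registers vary (Lemma 3). We then count the event sequences that can occur as $x$ varies (Lemmas 4 and 5). Finally we cut each run into pieces that could have been produced by a representative value of $x$ (Proposition 6).

Until Theorem 7 we assume that $\gamma=0$, so that rewards depend only on $(s,o)$. For a horizon $\ell\ge2$, let $\beta\ge1$ be a number such that

$$\mathrm E\max_{0\le t\le\ell}R_t\le\beta\quad\text{for every }x\text{ and every start in }S\times A.\tag{3}$$

The letter $c$ denotes positive constants that may change from line to line. They may depend on the system and on $\alpha$, but not on $n$, $x$, $\beta$, or any horizon or tolerance.

Fix $n\ge3$, and let $S'$ be the set of states reachable from $s_0$ in at most $n$ steps. A *word* $w=(s;o_1,\dots,o_t)$, of length $|w|=t\ge0$, is a state followed by a list of outcomes. We sum only over words whose discrete states all lie in $S'$. Let $R_x(w)$ be the total reward of $w$ minus $|w|f(x)$.

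Take independent inputs $U_1,U_2,\dots$, read in that order. The *cell* of $w$ at $x$ is the set of initial vectors $T\in A$ with $T_1=0$ that produce the outcomes of $w$. It is a random bounded convex set. We call $w$ *feasible for $x$* if its cell is nonempty. For a Borel set $Y\subset X$, let $\pi_Y(w)$ be the probability that $w$ is feasible for some point of $Y$, and write $\pi_x=\pi_{\{x\}}$. These events are projections of Borel sets, so they are measurable for the completed probability.

We need two observations. First, suppose that $w'$ starts in the state where $w$ ends. If $ww'$ is feasible for $x$, then $w$ is feasible for $x$, and by the invariance of $A$, so is $w'$ with the later inputs. Independence gives

$$\pi_Y(ww')\le\pi_Y(w)\,\pi_Y(w').\tag{4}$$

Second, in the actual simulation a given word from $s_0$ reads a deterministic list of distinct entries of the array. Hence, however the streams are arranged,

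$$\mathrm P\{\text{the run for some }x\in Y\text{ begins with }w\}\le\pi_Y(w).\tag{5}$$

**Lemma 2** *For any $v\in\mathbb R^N$, the numbers $|\langle a,v\rangle|$ with $a\in\{0,\pm1,\pm2\}^N$ meet at most $cN\log(N+1)$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

**PROOF.** Among the intervals that are met, keep those whose indices have the more common parity, and let $J$ be their number. Choose one number $\langle a,v\rangle$ in each. In decreasing order, each chosen number is less than half of the preceding one. Their $2^J$ subset sums are therefore distinct. Each sum has the form $\langle a,v\rangle$ with $a\in\{-2J,\dots,2J\}^N$. Thus $2^J\le(4J+1)^N$, which gives the bound. □

Put $F=m^2+1$ and

$$Z_x(L,\lambda)=\max_{s\in S'}\ \sum_{w\text{ from }s,\ |w|\le L}\pi_x(w)\,e^{\lambda R_x(w)}.$$

**Lemma 3** *Suppose that (3) holds and $0\le\lambda\le1/(32F\beta)$. Then, for every $x\in X$ and $L\ge1$,*

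$$\log Z_x(L,\lambda)\le c\,(L/\ell+\ell\log^2\ell).$$

*Under (D), the right side may be replaced by $c\,(L/\ell+\log^2\ell)$.*

**PROOF.** *Step 1: an exponential moment.* Let $M=\max_{0\le t\le\ell}R_t$ for a run from any start. We use the argument of Khas'minskii [11]. Beginning at time $0$, mark the successive times at which $R_t$ has risen by at least $2\beta$ since the preceding mark. Let $\nu$ be the number of marks in $[1,\ell]$. Markov's inequality, (3) and the strong Markov property give $\mathrm P\{\nu\ge j\}\le2^{-j}$. A step changes $R_t$ by at most $2\le2\beta$, so $M\le4\beta(\nu+1)$. Therefore

$$\mathrm E\,e^{M/(16\beta)}\le\sum_{j\ge1}2^{-j}e^{j/4}\le2.\tag{6}$$

*Step 2: bands.* Put $\theta=1-1/m$, $Q=2^{pF}$, $\eta=(4mQ)^{-2}$, and $I_j=(\theta^{j+1},\theta^j]$ for $j\in\mathbb Z$. Let $v$ list the $r\ell$ durations supplied by $\ell$ consecutive inputs. Say that these inputs *hit* $I_j$ if

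$$|\langle a,v\rangle|\in[\theta^{j+1}/m,\ \theta^j]\quad\text{for some }a\in\{0,\pm1,\pm2\}^{r\ell}.$$

Let $p_j$ be the probability of this event. Lemma 2 gives $\sum_jp_j\le c\ell\log\ell$.

Call $I_j$ a *narrow band* if $\lfloor\eta^{-1}\sum_{i\le j}p_i\rfloor>\lfloor\eta^{-1}\sum_{i<j}p_i\rfloor$. Merge each maximal run of the other intervals into one *rare band*. The probability that some interval of a given rare band is hit is at most $\eta$. With $\{0\}$ as one more band, we have a deterministic partition of $[0,\infty)$ into at most $c\ell\log\ell$ bands.

For a nonempty cell $K$, let $W_{ij}(K)$ be the length of the interval $\{T_i-T_j:T\in K\}$. The *type* of $K$ is the list of the bands that contain these widths. Cells shrink when a word is extended. Along any word, the type therefore changes at most $c\ell\log\ell$ times.

We also use the following property of the centroid of a bounded convex set of dimension at most $m-1$ [1]. Under any linear functional, the image of the centroid is at least a fraction $1/m$ of the width away from each end of the image of the set.

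*Step 3: rounds.* Cut each feasible word of length exactly $L$ into *rounds*, as follows. At the beginning of a round, call the centroid of the current cell the *pilot*. The next input divides the current cell into the nonempty cells of its one-step extensions, which we call its children. The step is a *fork* if some child has the same type as the current cell but does not contain the pilot. After every fork, whichever child the word takes, the pilot is reset to the centroid of the new cell.

The round ends at the first step at which one of the following occurs. Its *kind* is the first item that applies.

1. The type changes.
2. The step is the $F$th fork of the round.
3. The round has lasted $\ell$ steps, or the word has ended.

If a step is not a fork and does not change the type, the new cell contains the pilot. The pilot therefore lies in the current cell before every step.

Condition on the inputs up to the beginning of a round. A *script* is a list of $F$ outcomes, so there are $Q$ scripts. To follow a script, take the next listed outcome at each fork, and take the pilot's outcome at every other step. Stop when the round ends or the listed outcome is infeasible. This procedure uses no future inputs. Every possible round agrees with the path of some script, except that a round of kind 1 may differ from it in the last step.

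*Step 4: kind 2 is unlikely.* We claim that the path of a given script is a round of kind 2 with conditional probability at most $m^2\eta$. All cells in such a round have the same type.

Consider a fork in the round. Let $K'$ be a child of the same type that omits the pilot $z$, and let $K^*$ be the cell whose centroid is $z$. Some test separates $z$ from $K'$. Trace the two registers in this test back to the beginning of the round. The test then reads

$$y\le h,$$

where $y$ is the difference of two registers at the beginning of the round, and $h$ is a combination of the round's durations with coefficients in $\{0,\pm1\}$. As a function of the initial vector, $y$ equals $T_i-T_j$ plus a constant, for some $i,j$. Let $\mathcal B$ be the band that contains $W_{ij}$ during the round.

The function $y$ is not constant on the current cell, so $\mathcal B\ne\{0\}$. The interval $y(K')$ lies in $y(K^*)$ on one side of $y(z)$. Hence $W_{ij}(K')\le\theta W_{ij}(K^*)$. Both widths lie in $\mathcal B$, so $\mathcal B$ cannot be narrow and must be rare.

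Among the $F=m^2+1$ forks, two lead back to the same ordered pair of registers, and hence to the same $y$. Let $h_1,h_2$ be their thresholds, in order of time. Both lie in the closure of the range of $y$ on the initial cell $K_0$ of the round. Thus $|h_2-h_1|\le W_{ij}(K_0)$.

After the first of the two forks, all cells lie on one side of $h_1$. Suppose that $y\ge h_1$ on them; the other case is symmetric. Let $z,K',K^*$ now refer to the second fork. The pilot was reset after the first fork, so $y\ge h_1$ on $K^*$. There are two possibilities:

- If $y(z)\le h_2$, then $h_2-h_1\ge W_{ij}(K^*)/m$.
- If $y\le h_2$ on $K'$, then $h_2-h_1\ge W_{ij}(K')$.

In either case there are $u,u'\in\mathcal B$ such that

$$0<u'/m\le|h_2-h_1|\le u.\tag{7}$$

The coefficients of $h_2-h_1$ lie in $\{0,\pm1,\pm2\}$. By (7), the $\ell$ inputs that follow the beginning of the round hit an interval of $\mathcal B$. The type contains at most $m^2$ rare bands, and these are known when the round begins. This proves the claim.

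*Step 5: summation.* The path of a script uses at most $F$ pilots. When the $i$th pilot is chosen, it determines a current state in $S\times A$. Let $M_i$ be the variable $M$ of Step 1 for the run from that state with the subsequent inputs. Put $M_i=0$ if there is no $i$th pilot.

A round follows each pilot's run for some time and then takes at most one other step before that pilot is abandoned. Its centered reward is therefore at most $\Lambda=\sum_{i=1}^F(M_i+2)$. Pilots are chosen at stopping times, so (6) and Hölder's inequality give, conditionally,

$$\mathrm E\,e^{2\lambda\Lambda}\le2e^{4F\lambda}\le4.$$

Now sum $e^{\lambda R_x}$ over all rounds of a given kind that start from the given word. The conditional expectation of this sum is at most

$$2^{p+1}Q\ell\ \text{ for kind 1},\qquad 2Q(m^2\eta)^{1/2}=\tfrac12\ \text{ for kind 2},\qquad 2Q\ \text{ for kind 3}.$$

The first bound allows for the length and the last outcome of the round. The second uses Step 4 and the Cauchy–Schwarz inequality.

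By successive conditioning, these bounds multiply along any prescribed sequence of kinds. A word has $i\le c\ell\log\ell$ rounds of kind 1 and $j\le L/\ell+1$ rounds of kind 3. In each of the $i+j+1$ gaps around these rounds, summing over the number of rounds of kind 2 contributes a factor of at most $2$. The words of length $L$ therefore contribute at most

$$\sum_{i,j}\binom{i+j}{i}2^{i+j+1}(2^{p+1}Q\ell)^i(2Q)^j\le\exp\{c(L/\ell+\ell\log^2\ell)\}.$$

Summing over shorter lengths adds at most $\log(L+1)\le\log(\ell+1)+L/\ell$ to the exponent. This proves the first assertion.

*Step 6: densities.* Under (D), we use different bands: $\{0\}$, one rare band $(0,\delta]$ with $\delta$ a power of $\theta$, and the intervals $I_j$ above $\delta$, all regarded as narrow. By the derivation of (7), a round of kind 2 has two thresholds with $0<|h_2-h_1|\le\delta$.

Fix a script. Write $h_2-h_1=\sum_t\langle a_t,\tau(t)\rangle$, where $\tau(t)$ lists the durations at step $t$. Let $t^*$ be the last step with $a_t\ne0$. The part of each threshold that comes from steps before $t^*$ has one of two forms. It is either the threshold of an earlier test, or the difference of the amounts accumulated in two registers during the round, just before step $t^*$. Thus $\sum_{t<t^*}\langle a_t,\tau(t)\rangle$ belongs to a list of at most $(p\ell+m^2)^2$ numbers determined before step $t^*$.

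For a fixed nonzero integer vector $a$, the variable $\langle a,\tau(t)\rangle$ is independent of the past and has density at most $\Gamma$. A union bound over $t^*$, $a_{t^*}$ and the list shows that kind 2 has conditional probability at most $c\ell^3\Gamma\delta$. Take the largest $\delta$ for which this is at most $\eta$. Only $c\log\ell$ bands then meet $[0,D]$. Step 5 now applies with $i\le c\log\ell$. □

We next let $x$ vary. Put $N(L)=\sum_{|w|\le L}\pi_X(w)$, where the sum includes all initial states in $S'$. Empty words are always feasible, so $N(L)\ge|S'|$.

**Lemma 4** *There is a constant $c_1$ such that, for $L\ge1$ and $0<\delta\le1$, the set $X$ has a partition into at most $(2LN(L)/\delta)^{c_1}$ nonrandom Borel sets $Y$, each of which satisfies*

$$\sum_{|w|\le L}[\pi_Y(w)-\pi_x(w)]\le\delta\quad\text{for all }x\in Y.\tag{8}$$

**PROOF.** The cell of $w$ is given by at most $cL$ weak or strict linear inequalities in $T$ and $v=\phi(x)$. Eliminate $T$ by the Fourier–Motzkin method. Feasibility of $w$ is then determined by the signs at $v$ of at most $(2L)^c$ random affine functions.

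Define a measure $\nu$ on affine functions as follows. The measure of a set is the expected number of these functions that belong to it, counted over the words of length at most $L$ that are feasible for some point of $X$. The total mass of $\nu$ is at most $\bar\nu=(2L)^cN(L)$.

For a relatively open simplex $\Delta\subset\mathbb R^d$, let $\Delta^\times$ be the set of affine functions whose sign is not constant on $\Delta$. These are the functions that are positive at one vertex and negative at another. Thus $\Delta^\times$ is a Boolean combination of at most $2(d+1)$ halfspaces, and these sets form a class whose Vapnik–Chervonenkis dimension is bounded in terms of $d$.

For such a class and any probability measure, some sample of at most $ct^2$ points has empirical measure within $1/t$ of that measure on every set of the class, for each $t\ge1$ [22]. Hence there is a collection of at most $c(\bar\nu/\delta)^2$ affine functions that meets every $\Delta^\times$ with $\nu(\Delta^\times)>\delta$.

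Cut a simplex containing $\phi(X)$ by the zero sets of these functions, and subdivide the resulting complex barycentrically. The number of relatively open simplices is polynomial in the size of the collection. On each simplex $\Delta$, every member of the collection has constant sign. Therefore $\nu(\Delta^\times)\le\delta$.

Take the nonempty sets $Y=\phi^{-1}(\Delta)$. If $w$ is feasible for some point of $Y$ but not for $x\in Y$, then one of its affine functions belongs to $\Delta^\times$. The left side of (8) is thus at most $\nu(\Delta^\times)$. □

From now on put $H=n/\ell_n$. This has order $\sqrt n\log n$ in Case I and order $n^\alpha$ in Case II.

**Lemma 5** *In either case of (2), $\log N(n)\le cH$.*

**PROOF.** Let $G(L)=\sqrt L\log2L$ in Case I and $G(L)=L^\alpha$ in Case II. Condition (3) always holds with $\beta=2\ell$. Apply Lemma 3 with $\lambda=0$, taking $\ell=1+\lceil\sqrt L/\log2L\rceil$ in Case I and $\ell=2L$ in Case II. This gives $\log Z_x(L,0)\le cG(L)$.

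Let $B\ge2$ be an integer, and use Lemma 4 with $\delta=1$. A word of length at most $BL$ splits into $B$ words of length at most $L$, some possibly empty. By (4) and (8),

$$N(BL)\le(2LN(L))^{c_1}\,|S'|\,\bigl(1+e^{cG(L)}\bigr)^B.$$

Since $|S'|\le N(L)$, it follows that

$$\log N(BL)\le(c_1+1)\log N(L)+cB\,G(L).$$

Fix $B$ with $B^{\alpha/2}\ge c_1+1$. Since $G(BL)\ge B^\alpha G(L)$, iterating and summing a geometric series gives

$$\log N(L)\le L^{\alpha/2}\log N(1)+cG(L)$$

whenever $L$ is a power of $B$. We have $N(1)\le(2^p+1)|S'|$, so (S) gives $\log N(1)\le c\log n$. Now take for $L$ the least power of $B$ that is at least $n$. □

**Proposition 6** *Suppose that $\gamma=0$ and that (3) holds with $\ell=\ell_n$. Then, for $\lambda=1/(64F\beta)$,*

$$\mathrm E\exp\Bigl\{\lambda n\sup_{x\in X}[f_n(x)-f(x)]\Bigr\}\le e^{cH}.$$

**PROOF.** By Lemma 3 there is a number $Z=e^{cH}$ that bounds $Z_x(n,\lambda)$ and $Z_x(n,2\lambda)$ for all $x$. Apply Lemma 4 with $L=n$ and $\delta=2^{-p-4}/Z$. By Lemma 5, the partition has at most $e^{cH}$ members. Fix a member $Y$, and choose $x\in Y$ with $f(x)\le\inf_Yf+1/n$.

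For a nonempty word $w$, let $w^-$ be $w$ without its last outcome. Let $\chi(w)$ be the probability that $w^-$ is feasible for $x$, while $w$ is feasible for some point of $Y$ but not for $x$. Then

$$\chi(w)\le\pi_Y(w)-\pi_x(w)\quad\text{and}\quad\chi(w)\le\pi_x(w^-).$$

Sum over the words from any one state with $1\le|w|\le n$. The Cauchy–Schwarz inequality gives

$$\sum_w\chi(w)e^{\lambda R_x(w)}\le\delta^{1/2}\,(2^pe^{4\lambda}Z)^{1/2}\le\tfrac12.\tag{9}$$

Suppose that $w$ is feasible for some point of $Y$ but not for $x$. Write $w=w'w''$, where $w'$ is the shortest prefix that is infeasible for $x$. The event defining $\chi(w')$ then occurs, and $w''$ is feasible for a point of $Y$ with the later inputs. As in (4), we obtain

$$\pi_Y(w)\le\pi_x(w)+\sum_{w=w'w'',\ |w'|\ge1}\chi(w')\,\pi_Y(w'').\tag{10}$$

Let $Z_Y$ be the maximum over $s\in S'$ of $\sum\pi_Y(w)e^{\lambda R_x(w)}$, summed over words from $s$ of length at most $n$. This number is finite. By (9) and (10), $Z_Y\le Z+Z_Y/2$, so $Z_Y\le2Z$.

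For $x'\in Y$ and $|w|=n$ we have $R_{x'}(w)\le R_x(w)+1$. Therefore (5) gives

$$\mathrm E\exp\Bigl\{\lambda n\sup_{x'\in Y}[f_n(x')-f(x')]\Bigr\}\le2e^\lambda Z.$$

Summing over $Y$ completes the proof. □

We can now prove the main result. It says that a run of length $n$ is as accurate at all points together as a run of length $\ell_n$ is at a single point, apart from a constant factor and a term of order $\ell_n^{-1/2}$.

**Theorem 7** *Consider a timer system satisfying (S), simulated with common random numbers as in Section 2. Let $f:X\to[-1,1]$ be Borel, and define $\varepsilon$ and $\xi_n$ by (1). In either case of (2) there is a constant $c$ such that, for all $n\ge3$,*

$$\mathrm P\Bigl\{\xi_n>c\,\bigl[\varepsilon(\ell_n)+\ell_n^{-1/2}\bigr]\Bigr\}\le e^{-n/\ell_n}.$$

**PROOF.** Write $\ell=\ell_n$. We modify the rewards twice so that Proposition 6 applies.

First append to each input an independent variable $V$, uniform on $[-D,D]$, and append a constant coordinate to $\phi$. Add the test $T_a-T_b\le V$ for the registers that appear in the reward. Pay $g-\gamma$ if the test holds and $g+\gamma$ otherwise. This changes neither the dynamics nor the entries read, and it preserves (D). Mark the new quantities with a tilde. For every $x$, averaging $\tilde f_n(x)$ over the variables $V$ gives $f_n(x)$. Moreover, $\tilde R_t-R_t$ is a martingale with bounded increments. By Doob's inequality, $\mathrm E\max_{t\le\ell}|\tilde R_t-R_t|\le c\sqrt\ell$.

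Next fix a sign $\pm$ and multiply the new rewards and $f$ by it. Add to each reward $2q$ times the change in $\psi$ during that step. Divide the rewards and $\pm f$ by a constant $c_0\ge1$ that brings the rewards into $[-1,1]$. With $\psi_t$ denoting the value of $\psi$ after $t$ steps, the centered sums $\hat R_t$ of this system satisfy

$$c_0\hat R_t=\pm(\tilde R_t-R_t)+P_t,\qquad P_t=\pm R_t+2q(\psi_t-\psi_0).$$

We check (3) for $\hat R_t$, from an arbitrary start. Let $M^*$ be the largest absolute value of the martingale part of $(\psi_{jq})_j$ over $jq\le\ell$. Its increments are bounded, so $\mathrm EM^*\le c\sqrt\ell$. Let $\sigma\ge0$ be the first multiple of $q$ at which the state lies in $S_0$.

For $t\le\min(\sigma,\ell)$, the drift condition gives $\psi_t-\psi_0\le M^*-t/q+c$. Since $|R_t|\le2t$, we have $P_t\le2qM^*+c$.

For $\sigma<t\le\ell$, compare $\psi_t$ with its value at the last multiple of $q$, not after $t$, at which the state lay in $S_0$. This gives $\psi_t\le2M^*+c$. Hence

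$$P_t\le P_\sigma+|R_t-R_\sigma|+2q\psi_t\le|R_t-R_\sigma|+6qM^*+c.$$

By the strong Markov property, the expected maximum of $|R_t-R_\sigma|$ over this range is at most $\ell\varepsilon(\ell)$. Thus (3) holds with $\beta=c[\ell\varepsilon(\ell)+\sqrt\ell]$.

For the actual run, $\pm\tilde R_n\le c_0\hat R_n+2q\psi(s_0)$. Apply Proposition 6, and then Jensen's inequality in the variables $V$. We obtain

$$\mathrm E\exp\Bigl\{\frac{\lambda n}{c_0}\sup_x\pm[f_n(x)-f(x)]\Bigr\}\le e^{cH},\qquad\lambda=\frac1{64F\beta}.$$

Markov's inequality, applied for both signs, gives $\mathrm P\{\xi_n>c\beta H/n\}\le e^{-H}$. Since $H/n=1/\ell$, this is the assertion. □

When $S$ is finite, the constant in Case I depends only on $m,p,r,d,|S|$ and the number of inequalities defining $A$. In particular it does not depend on $\mu$ or $D$. One may therefore apply the theorem, for each $n$, to a system whose lifetimes have been truncated at a level depending on $n$. The pointwise error must then be computed for the truncated system.

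**Corollary 8** *Consider a timer system satisfying (S).*

*(a) If $\mathrm E|R_n|/n\to0$, uniformly over $x\in X$ and starts in $S_0\times A$, then $\xi_n\to0$ almost surely.*

*(b) If $\varepsilon(\ell)=O(\ell^{-1/2})$, then almost surely $\xi_n=O(n^{-1/4}\sqrt{\log n})$. If (D) also holds, then almost surely $\xi_n=O(n^{-1/2+\alpha})$ for every $\alpha>0$.*

*(c) The hypothesis of (b) holds if $|\mathrm ER_t|$ is bounded uniformly over $t$, $x$ and all starts in $S\times A$.*

**PROOF.** For each integer $J\ge1$,

$$\max_{t\le\ell}|R_t|\le\sum_{i=1}^J|R_{\lfloor i\ell/J\rfloor}|+2\ell/J+2.$$

The hypothesis of (a) therefore gives $\varepsilon(\ell)\to0$. Parts (a) and (b) follow from Theorem 7 and the Borel–Cantelli lemma. In (c), the conditional expectation of $R_\ell$ given the first $t$ steps is a martingale in $t$ that stays within a constant of $R_t$. Its increments are bounded, so Doob's inequality applies. □

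Part (c) covers chains that converge geometrically in total variation, uniformly in $x$ and in the initial state.

We turn to variational inequalities. Let $f_n$ and $f$ now be vectors formed from finitely many rewards, each satisfying the hypothesis of Corollary 8(a). On an open set $\Theta\subset X$ put

$$\Phi(x)=\Psi(x,f(x)),\qquad\Phi_n(x)=\Psi(x,f_n(x)),$$

where $\Psi$ takes values in $\mathbb R^k$ and is Lipschitzian in its second argument, uniformly in $x$. This form includes ratios, such as time averages, whose denominators are bounded away from zero. The error $\bar\xi_n=\sup_\Theta\|\Phi_n-\Phi\|$ is at most a constant times the sum of the errors of the individual rewards, so it inherits their bounds.

Since $\Phi_n$ may be discontinuous, its variational inequality need not have an exact solution. The next theorem concerns approximate solutions and a finite-difference form of Josephy's Newton method [10]. Given the uniform law, its proof is standard.

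Choose positive numbers $h_n\to0$ with $\bar\xi_n/h_n\to0$ almost surely; the square root of the bound from Theorem 7 will do. Let $J_n(x)$ be the forward-difference matrix of $\Phi_n$ at $x$ with step $h_n$.

**Theorem 9** *In this setting, let $x_0\in\Theta$ be a strongly regular solution for $\Phi$ and $C$. There are $\rho,\delta>0$ such that, almost surely, the following hold for all large $n$.*

*(a) If $\|y\|\le\delta$ and $x\in B(x_0,\rho)$ solves the variational inequality for $\Phi_n-y$, then $\|x-x_0\|\le2\kappa(\bar\xi_n+\|y\|)$. Such a pair $(x,y)$ exists with $\|y\|\le\bar\xi_n$.*

*(b) Start from any $x^0\in B(x_0,\rho)$, and let $x^{j+1}$ be the solution in $B(x_0,\rho)$ of the variational inequality for $\Phi_n(x^j)+J_n(x^j)(\cdot-x^j)$. The iterates are well defined, and*

$$\|x^j-x_0\|\le2^{-j}\rho+2\kappa\bar\xi_n.$$

**PROOF.** In (R) we may assume that $\delta_0\le1/(4\kappa)$. Put $\delta=\delta_0/4$. By strong differentiability, choose $\rho\le1/8$ such that $B(x_0,2\rho)\subset V_0\cap\Theta$ and $x\mapsto\Phi(x)-J_0x$ has Lipschitz modulus $\delta_0/(2k)$ on that ball. For large $n$ we have $\bar\xi_n\le\min\{\delta,\rho/(2\kappa)\}$ and $\|J_n(x)-J_0\|\le\delta_0$ throughout $B(x_0,\rho)$.

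In (a), the point $x$ solves the problem in (R) with $J=J_0$ and a perturbation of norm at most $\bar\xi_n+\|y\|+\delta_0\|x-x_0\|\le\delta_0$. The bound follows from (R). For existence, take $x=x_0$ and $y=\Phi_n(x_0)-\Phi(x_0)$.

In (b), the perturbation in (R) is $\Phi_n(x^j)-\Phi(x_0)-J_n(x^j)(x^j-x_0)$. Its norm is at most $\bar\xi_n+2\delta_0\|x^j-x_0\|\le\delta_0$. Thus $x^{j+1}$ exists, is unique, and satisfies

$$\|x^{j+1}-x_0\|\le\kappa\bar\xi_n+\tfrac12\|x^j-x_0\|\le\rho.$$

Induction completes the proof. □

## 4 Two Examples

The first example shows that the exponent $1/4$ cannot be improved for timer systems. The second shows that the restriction on register updates in Definition 1 cannot simply be dropped. Both use a single stream of inputs. In both, for each fixed $x$, the nonzero rewards after the first step are independent fair signs.

**Theorem 10** *There are a timer system with one discrete state, three registers and $X=[0,1)$, and a constant $c>0$, such that $f=0$, $\varepsilon(\ell)\le2\ell^{-1/2}$, and the following holds almost surely for all large $n$. On every subinterval of $X$ of length $2/n$, the function $f_n$ takes a value above $a_n$ and a value below $-a_n$, where*

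$$a_n=c\,n^{-1/4}(\log n)^{-1/2}.$$

**PROOF.** Write $y=T_2-T_1$ and $u=T_3-T_1$. Let $A=\{0\le u\le y\le1-u\}$, and start from $y=u=1/2$. An input consists of a fair sign $V$ and an independent integer $J\ge1$, with $\mathrm P\{J=j\}$ proportional to $1/(j\log^2(j+1))$.

At each step, put $\sigma=1$ if $y\le x$ and $\sigma=-1$ otherwise. The reward is $\sigma V$. If $u=2^{-J}$, which two tests can decide, set

$$T_2\leftarrow T_2+\sigma2^{-J-1},\qquad T_3\leftarrow T_1+2^{-J-1}.$$

Otherwise leave the registers unchanged. The update replaces $[y-u,y+u]$ by one of its halves, so $A$ is invariant. For every $x$ and every start the rewards are independent fair signs. Doob's inequality gives the bound on $\varepsilon$.

Let *phase $j$* consist of the steps that begin with $u=2^{-j}$. The phase lengths $L_j$ do not depend on $x$. They are independent and geometric, with means of order $j\log^2(j+1)$. During phase $j$, the sign $\sigma$ is determined by the $j$th binary digit of $x$.

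Let $W_j$ be the sum of the signs $V$ over phase $j$. Then $\mathrm EW_j^2=\mathrm EL_j$ and $\mathrm EW_j^4\le6(\mathrm EL_j)^2$. Hölder's inequality shows that $\mathrm E|W_j|$ has order $\sqrt j\log(j+1)$. Kolmogorov's strong law for independent summands now gives, almost surely,

$$\sum_{j\le i}L_j\asymp i^2\log^2i,\qquad\sum_{j\le i}|W_j|\asymp i^{3/2}\log i,$$

with nonrandom constants for large $i$. In both applications the normalized variances are $O(j^{-2})$.

The number of phases completed by step $n$ therefore has order $\sqrt n/\log n$. Choose the digits of $x$ to match the signs of the phase sums, including that of the unfinished phase. Then $nf_n(x)\ge c\,n^{3/4}(\log n)^{-1/2}$. The opposite digits give the opposite sign.

Prescribing the first $\lceil\log_2n\rceil$ digits suffices to place $x$ in any given interval of length $2/n$. This changes $nf_n(x)$ by at most $2\sum_{j\le\lceil\log_2n\rceil}|W_j|=O(\log^2n)$, which is absorbed by reducing $c$. □

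In this example the equation $x-\tfrac12-f(x)=0$ has the strongly regular solution $1/2$. Its sample version changes sign at distances of order $a_n$ from that solution.

When a preempted job resumes, its completion is postponed by the length of the interruption. A simulator records this by an update of the form

$$T_i\leftarrow T_i+(T_a-T_b)+\tau_j,\tag{11}$$

which Definition 1 does not allow.

**Theorem 11** *If (11) is allowed, there is a system with two discrete states, two registers and $X=[0,1]$ for which $f=0$ and $\varepsilon(\ell)=O(\ell^{-1/2})$, but which has the following property on every sample path. For each interval $I\subset X$ of length $2/n$, the set $f_n(I)$ comes within $O(n^{-1}\log n)$ of every point of $[-\tfrac12,\tfrac12]$.*

**PROOF.** Let $y=T_2-T_1\in[0,1]$, start from $y_0=0$, and let $V_t$ be independent and uniform on $[0,1]$. Put

$$y_{t+1}=2y_t+x+V_{t+1}\pmod 1.$$

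The tests $-y\le(x+V-i)/2$, for $i=1,\dots,4$, determine the integer to be subtracted. The update then has the form (11). The discrete state records the parity of $t$. For even $t$, step $t+1$ earns $1$ if $y_t\ge1/2$ and $-1$ otherwise. For odd $t$ it earns $0$. For fixed $x$ and any start, $y_1,y_2,\dots$ are independent and uniform. This gives the assertions about $f$ and $\varepsilon$.

Now fix the inputs. Modulo $1$, the function $y_{2i}$ is affine in $x$ with slope $4^i-1$. Let $i_0=O(\log n)$ be the least index with $4^{i_0}-1\ge n$. As $x$ crosses $I$, the point $y_{2i_0}$ goes around the circle at least twice. Hence $I$ has a subinterval on which it traverses a prescribed half of $[0,1)$ exactly once.

On that subinterval $y_{2i_0+2}$ goes around more than twice, since its slope is more than four times as large. We can therefore repeat the choice. All the nonzero rewards except the first $i_0$ can be prescribed by choosing $x\in I$, and the conclusion follows. □

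For this system, every point of $[0,1]$ is a limit of points $x_n$ with $x_n-\tfrac12-f_n(x_n)\to0$, although the limit equation has only the solution $1/2$. Sample-path optimization fails as well. The objective $x+4xf(x)=x$ has the unique minimizer $0$. The sample objective $x+4xf_n(x)$ is at least $-x-O(1/n)$, and its infimum tends to $-1$. Its approximate minimizers, with any tolerance tending to zero, therefore converge to $1$, the worst feasible point.

## 5 Conclusion

For timer systems satisfying (S), the uniform convergence assumed in sample-path methods follows from estimates for one Markov chain at a time. Under a square-root pointwise rate, the worst-case uniform rate is $n^{-1/4}$ up to logarithms, and under (D) every exponent below $1/2$ is attained. The same rates hold for the approximate solutions of strongly regular variational inequalities constructed in Theorem 9.

Several questions remain. We have not tracked the dependence of the constants on the numbers of clocks and parameters, and a factor $\log n$ separates Corollary 8 from Theorem 10. The rewards must be bounded, so the results do not cover general perturbation-analysis derivative estimates. We have proved no limit distribution for the solutions. Finally, Theorem 11 rules out a general theorem for systems that use the update (11), but it does not say which particular preemptive queueing networks satisfy a uniform law.
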